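# Adaptation in Fixed Total Time to Analytic, Nonlinearly Parameterized Uncertainty for Safe Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adaptation to uncertainty that depends nonlinearly on $p$ unknown parameters, with no excitation, rank or identifiability condition. Let $\Upsilon$ bound the noise. For every real-analytic model on compact sets and every $\gamma\in(0,1)$, it is shown that refitting the parameters whenever the prediction error exceeds $C\Upsilon^\gamma$ leads to at most $L$ refits on an infinite horizon. The constants $L$ and $C$ are not explicit, but they do not depend on the trajectory, the initial estimate or the noise level. The uncertainty is therefore predicted to this accuracy except during a fixed total time. The statement fails for $\gamma=1$ and for $C^\infty$ models.

Explicit bounds are then derived for a set-based predictor. For normalized polynomial models of degree $D$, it fails $O(p\log(2D)/(1-\gamma))$ times, which is the optimal order when $D\ge2$ and $\gamma\ge1/2$. For noise-free tanh networks with $H$ units and unbounded weights, it fails $O(p^3H^2)$ times. Finally, for analytic plants with fast sampling and small noise, a control barrier function law is proven safe under input constraints when each parameter value separately satisfies a strict barrier condition.

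**Keywords:** adaptive control; nonlinear parameterization; safety-critical systems; fixed-time estimation.

## 1 Introduction

A control barrier function (CBF) [2] certifies safety only to the extent that the model behind it is correct. Black, Arabi and Panagou [1] observed that a safe controller needs the effect of the unknown parameters on the dynamics, and not the parameters themselves. They learn this effect in a time independent of the initial estimate, even for rank-deficient regressors. Their theorem requires parameter-affine uncertainty, a regressor with constant nullspace, and a lower bound on its nonzero singular values. Nonlinear parameterizations are left as future work. This paper removes all three requirements for analytic models, provided that time is counted in total. That proviso is unavoidable without excitation.

Existing results fall into three groups.

1. For parameter-affine models, finite- and fixed-time estimators typically assume excitation on an interval [3–5], whereas safety can be guaranteed without it [7]. With exact data, batch least squares changes its estimate only finitely often, also without excitation [6].
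2. For nonlinear parameterizations, adaptation laws usually rely on convexity or monotonicity [8, 9]. Analytic systems can be identified from generic experiments [10, 11], but a safety filter is not free to choose its trajectory.
3. Finitely convergent algorithms [12], finite-mistake control [13] and the eluder dimension [15] need no excitation, but their general bounds deteriorate as the tolerance $\varepsilon$ shrinks. For example, majority voting [14] over a grid of parameters gives $O(p\log(1/\varepsilon))$ failures for a Lipschitz model.

The main result, Theorem 1, gives one bound for all noise levels and for any analytic model on compact sets. Its noise exponent can be taken arbitrarily close to one. For exact data, finiteness is an expected consequence of the Noetherian property of analytic functions. The difficulty is to retain a uniform bound under noise, where the sets of consistent parameters are full-dimensional and can shrink indefinitely.

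Theorem 2 and Corollary 1 give explicit bounds under noise, using the trace of a fractional power of a kernel matrix as a Lyapunov function. Theorem 3 treats noise-free networks of any depth with no bound on the weights. Theorem 4 derives a safe sampled-data controller that uses no state derivatives. To the author's knowledge these results are new. They bound the number of updates; no claim is made that each update is computationally efficient.

Section 2 states the problem. Section 3 contains the results on adaptation, and Section 4 applies them to safety. Section 5 presents case studies that establish the lower bounds, and Section 6 concludes.

## 2 Mathematical Preliminaries

The maximum norm is written $\|\cdot\|$, and $\log$ is the natural logarithm. The ring of convergent real power series in variables $X$ is $\mathbb R\{X\}$. It is a Noetherian local ring in which Weierstrass division holds [19].

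Consider measurements taken with period $\tau$:
$$
y_k=\Delta(\xi_k,\theta^*)+\delta_k,\qquad \|\delta_k\|\le\Upsilon,\qquad k=0,1,\dots \tag{1}
$$
The model $\Delta:\Xi\times\Theta\to\mathbb R^n$ is known, $\theta^*\in\Theta\subseteq\mathbb R^p$ is unknown, and $\xi_k\in\Xi$ is observed. The sequences $\xi_k$ and $\delta_k$ are otherwise arbitrary and may be generated by feedback.

The vector $\xi_k$ can contain any known features of the state, the input and time. The model of [1] is the case $\Delta(\xi,\theta)=\xi\theta$, with $\xi$ the regressor matrix.

**Definition 1.** A *law* computes a prediction $\hat y_k$ deterministically from $\xi_k$ and the earlier data. Given a tolerance $\varepsilon\ge0$, period $k$ is a *miss* if $\|y_k-\hat y_k\|>\varepsilon$.

In every other period, the uncertainty $\Delta(\xi_k,\theta^*)$ is predicted to within $\varepsilon+\Upsilon$. No deadline for the last miss can exist, since the regressor in $\xi\theta$ may vanish for an arbitrarily long time. The total time spent in misses is therefore the quantity to bound.

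**Problem 1.** Find a law and a number $L$ such that at most $L$ misses occur, with a tolerance that tends to zero with $\Upsilon$. The number $L$, and hence the total time $L\tau$, must be independent of $\theta^*$, the initial estimate, the data and $\Upsilon$.

The following is a two-scale version of Littlestone's dimension [14]. Let $\mathcal F$ be the set of scalar functions $\Delta_i(\xi,\cdot)$. For $\Lambda\subseteq\Theta$, $\varphi\in\mathcal F$ and $y\in\mathbb R$, put
$$
\Lambda(\varphi,y)=\{\theta\in\Lambda:|\varphi(\theta)-y|\le\Upsilon\}.
$$

**Definition 2.** A nonempty set has *depth* at least $0$. A set $\Lambda$ has depth at least $\ell+1$ if there are $\varphi\in\mathcal F$ and $y_1,y_2$ with $|y_1-y_2|>2\varepsilon$ such that both *children* $\Lambda(\varphi,y_1)$ and $\Lambda(\varphi,y_2)$ have depth at least $\ell$. The supremum is denoted $\operatorname{dep}\Lambda$.

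Depth is monotone under inclusion. The next lemma is Littlestone's argument in this setting.

**Lemma 1.** *Some law has at most $\operatorname{dep}\Theta$ misses. If $n=1$, no law has a smaller worst-case number of misses.*

*Proof.* Suppose that the depth is finite, and let $\Lambda\ni\theta^*$ be the set consistent with the past data. For each component $\varphi$ of $\Delta(\xi_k,\cdot)$, the values $y$ with $\operatorname{dep}\Lambda(\varphi,y)=\operatorname{dep}\Lambda$ lie in an interval of length $2\varepsilon$. Otherwise $\Lambda$ would have larger depth. Predict the midpoint of such an interval. Every miss then lowers the depth of the consistent set.

Conversely, let $n=1$. One of the two values in Definition 2 is farther than $\varepsilon$ from the prediction. Return that value and continue in the corresponding child. Any point of the last child is a valid $\theta^*$. ∎

## 3 Parameter Adaptation

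### 3.1 Analytic models

**Assumption 1.** The sets $\Xi$ and $\Theta$ are compact subsets of Euclidean spaces, and $\Delta$ is real analytic on a neighborhood of $\Xi\times\Theta$.

The *refit law* starts from any $\hat\theta_0\in\Theta$ and predicts $\hat y_k=\Delta(\xi_k,\hat\theta_k)$. It keeps its estimate unless period $k$ is a miss. After a miss it selects any
$$
\hat\theta_{k+1}\in\{\theta\in\Theta:\ \|\Delta(\xi_i,\theta)-y_i\|\le\Upsilon\ \text{ for every miss } i\le k\}. \tag{2}
$$
This set contains $\theta^*$.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\gamma\in(0,1)$. There are $L$ and $C$, depending only on $\Delta,\Xi,\Theta$ and $\gamma$, with the following property. For every $\Upsilon\in[0,1]$ and $\varepsilon\ge C\Upsilon^\gamma$, the refit law has at most $L$ misses on any data of the form (1). In particular, with exact data and $\varepsilon=0$, all but $L$ predictions are exact.*

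The proof rests on the following lemma. Given $\gamma$ and a scalar function $E$, call a sequence of pairs $(\zeta_j,\theta_j)$ a *ladder at level* $\omega>0$ if
$$
|E(\zeta_i,\theta_j)|\le\omega\quad(i<j),\qquad |E(\zeta_j,\theta_j)|\ge\omega^\gamma\quad(\text{all }j).
$$

**Lemma 2.** *Let $E$ be real analytic near a compact set $Z\times\Theta$, and let $\gamma\in(0,1)$. There is an integer $L$ such that $Z\times\Theta$ contains no ladder of length $L$ at any level $\omega\le1/L$.*

The argument follows the induction in Rückert's basis theorem, with a normalization due to Denef and van den Dries [16]. A decreasing determinant takes the place of the usual ascending chain of modules. A related stability property of polynomials over valued fields appears in [25].

*Proof.* **Step 1: passage to a limit.** Suppose that for every $N$ there is a ladder of length $N$ at a level at most $1/N$. A subsequence of a ladder is a ladder. Starting from longer ladders and using the pigeonhole principle, one may therefore assume that the $N$th ladder has diameter at most $1/N$. Along a subsequence the ladders shrink to one point, which is taken as the origin.

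Form the ultrapower of $\mathbb R$ with respect to a nonprincipal ultrafilter on this subsequence. Let $\mathcal O$ be its ring of finite elements and $\mathfrak m$ the ideal of infinitesimals. For every $j\in\mathbb N$, the $j$th pairs of the ladders define vectors $\zeta_j,\theta_j$ with entries in $\mathfrak m$. The levels define an infinitesimal $\omega>0$. For $t\in\mathcal O$, set
$$
v(t)=\operatorname{st}\left(\frac{\log|t|}{\log\omega}\right)\in[0,\infty],\qquad v(0)=\infty,
$$
where $\operatorname{st}$ is the standard part. Then
$$
v(tt')=v(t)+v(t'),\qquad v(t+t')\ge\min\{v(t),v(t')\}.
$$

Convergent series can be evaluated at infinitesimal arguments, and identities between them are preserved. Let $\mathcal A_p$ be the ring of functions $\mathfrak m^p\to\mathcal O$ of the form $\theta\mapsto U(c,\theta)$. Here $U\in\mathbb R\{X,\theta\}$, the number of variables $X$ is arbitrary, and $c$ is infinitesimal. Note that $\mathcal A_0=\mathcal O$.

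*Claim.* For real numbers $a<b$, there are no infinite sequences $f_j\in\mathcal A_p$ and $\theta_j\in\mathfrak m^p$ with
$$
v(f_i(\theta_j))\ge b\quad(i<j),\qquad v(f_j(\theta_j))\le a. \tag{3}
$$

The functions $f_j=E(\zeta_j,\cdot)$ satisfy (3) with $a=\gamma$ and $b=1$, so the claim proves the lemma. The claim is clear if $a<0$. It is also clear if $p=0$, because $f_1$ is then constant. Assume it for $p-1$, and suppose that (3) holds with $0\le a<b$.

**Step 2: normalization of $f_1$.** Write $f_1=U(c,\cdot)$ with $U=\sum_\alpha U_\alpha(X)\theta^\alpha$. Finitely many coefficients $U_{\alpha_1},\dots,U_{\alpha_s}$ generate the ideal of all the coefficients. Modulo any power of the maximal ideal, $U$ belongs to the ideal that they generate in $\mathbb R\{X,\theta\}$. Krull's intersection theorem therefore gives
$$
U=\sum_{l=1}^s U_{\alpha_l}(X)W_l(X,\theta) \tag{4}
$$
with convergent $W_l$.

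Order the indices so that $t_0=U_{\alpha_1}(c)$ has the largest modulus. It is nonzero since $f_1\ne0$. Write $U_{\alpha_l}(c)/t_0=r_l+c_l'$ with $r_l\in\mathbb R$ and $c_l'\in\mathfrak m$, and define
$$
G(X,X',\theta)=\sum_l(r_l+X_l')W_l(X,\theta),\qquad g=G(c,c',\cdot).
$$
Then $f_1=t_0g$.

Compare coefficients of $\theta^{\alpha_1}$ in (4), evaluate at $c$, divide by $t_0$ and take standard parts. This shows that the coefficient of $\theta^{\alpha_1}$ in $G(0,0,\theta)$ is $1$. After a real linear change of $\theta$, the series $G$ is consequently regular in the last coordinate. Write $\theta=(\theta',z)$, where $z$ is that coordinate.

Finally, $v(t_0)\le v(f_1(\theta_1))\le a$. It follows from (3) that $v(g(\theta_j))\ge b-a$ for all $j\ge2$.

**Step 3: division.** Choose an integer $r$ with $r(b-a)\ge b$, and let $Q$ be the order of $G^r$ in $z$. Weierstrass division gives
$$
f_i(\theta)=q_i(\theta)g(\theta)^r+R_i(\theta')\,(1,z,\dots,z^{Q-1})^\top,
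$$
where $q_i\in\mathcal A_p$ and $R_i$ is a row vector over $\mathcal A_{p-1}$. At $\theta_j$ with $j\ge2$, the first term has valuation at least $b$. With $e_j=(1,z_j,\dots,z_j^{Q-1})^\top$, this yields
$$
v(R_i(\theta_j')e_j)\ge b\quad(2\le i<j),\qquad v(R_j(\theta_j')e_j)\le a\quad(j\ge2). \tag{5}
$$
In particular, $Q\ge1$.

**Step 4: a decreasing determinant.** Call a real number $\lambda$ *attained* if there are a $Q\times Q$ matrix $A$ over $\mathcal A_{p-1}$, with rows $A_l$, and an infinite set $J\subseteq\{2,3,\dots\}$ such that
$$
v(A_l(\theta_j')e_j)\ge b,\qquad v(\det A(\theta_j'))\le\lambda\qquad(j\in J,\ 1\le l\le Q).
$$
The matrix $\omega^bI$ shows that $Qb$ is attained. It will be shown that if $\lambda$ is attained, then so is $\lambda-(b-a)/2$. Iterating this contradicts $v\ge0$.

Let $A^{l,j}$ be $A$ with row $l$ replaced by $R_j$. Cramer's identity states that
$$
(\det A)R_j=\sum_l(\det A^{l,j})A_l .
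$$
For $j\in J$, evaluate it at $\theta_j'$ and multiply by $e_j$. By (5), there is an index $l(j)$ such that $d_j=\det A^{l(j),j}\in\mathcal A_{p-1}$ satisfies
$$
v(d_j(\theta_j'))\le\lambda-(b-a).
$$

Color each pair $i<j$ in $J$ according to whether $v(d_i(\theta_j'))\ge\lambda-(b-a)/2$. Ramsey's theorem gives an infinite subset on which the color is constant. By the claim for $p-1$, the inequality must fail on that subset.

Let $i$ be its first element and $J'$ the set of its other elements. By (5), the matrix $A^{l(i),i}$ and the set $J'$ show that $\lambda-(b-a)/2$ is attained. ∎

*Proof of Theorem 1.* Let $B=\max\|\Delta\|$, and let $\zeta=(\xi,y)$ range over $\Xi\times[-B-1,B+1]^n$. Apply Lemma 2 to
$$
E(\zeta,\theta)=\sum_{l=1}^n(\Delta_l(\xi,\theta)-y_l)^2 .
$$
Suppose that $L$ misses occur. Let $\zeta_j$ be the data at the $j$th miss, and let $\theta_j$ be the estimate used for that prediction. By (2),
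$$
E(\zeta_i,\theta_j)\le n\Upsilon^2\quad(i<j),\qquad E(\zeta_j,\theta_j)>\varepsilon^2 .
$$

Take $C\ge\sqrt n$. If $0<n\Upsilon^2\le1/L$, these pairs form a ladder at level $n\Upsilon^2$. If $\Upsilon=0$, they form a ladder at every sufficiently small level. Both cases contradict Lemma 2.

For the remaining case $n\Upsilon^2>1/L$, enlarge $C$ so that $C(nL)^{-\gamma/2}\ge2B+1$. No miss is then possible. ∎

**Remark 1.** The refit law stores at most $L$ samples. The proof uses only the fact that each estimate fits the earlier missed samples to within $\Upsilon$. It therefore also covers the estimator that minimizes the largest residual over all past data. That estimator needs no knowledge of $\Upsilon$, $C$ or $L$, and it satisfies the theorem for all $\gamma$ at once.

### 3.2 Explicit bounds under noise

Lemma 2 gives no value for $L$. Explicit values are now obtained for the law of Lemma 1. For polynomials and exact data one can count dimensions of spaces of polynomials, as in [17]. Rank is unstable under noise, so it is replaced here by the trace of a small power.

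**Lemma 3.** *Let $K\succeq0$ be a real matrix partitioned into blocks $K_{ij}$, $i,j\in\{1,2\}$, and let $\lambda,\eta>0$. For $i=1,2$, suppose that there is a real diagonal matrix $T_i$ with $K\succeq T_iKT_i$. Suppose also that the squared entries of $T_i$ are at most $e^{-\lambda}$ on block $i$ and at least $e^{\eta-\lambda}$ on the other block. Then, for $0<q<1$,*
$$
(2+q\eta e^{q\lambda})\operatorname{tr}K^q\ \ge\ e^{q\eta}\left(\operatorname{tr}K_{11}^q+\operatorname{tr}K_{22}^q\right). \tag{6}
$$

*Proof.* Define
$$
\Phi(a,b)=\log\det\big(I+\operatorname{diag}(e^aI,e^bI)K\big),
$$
and put $\Phi_0(a)=\Phi(a,a)$ and $\Phi_i(a)=\log\det(I+e^aK_{ii})$. Expansion in principal minors writes $e^\Phi$ as a nonnegative combination of exponentials of linear functions. Hence $\Phi$ is convex and $\Phi(a,b)\ge\Phi_2(b)$.

Let $P(a)=K_{22}-K_{21}(K_{11}+e^{-a}I)^{-1}K_{12}$. The Schur complement formulas give
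$$
\Phi(a,b)=\Phi_1(a)+\log\det(I+e^bP(a))
$$
and
$$
w^\top P(a)w=\min_u\left\{\binom uw^{\!\top}K\binom uw+e^{-a}u^\top u\right\}.
$$

Write $T_1=\operatorname{diag}(T',T'')$. In the minimum for $P(a+\lambda)$, use $K\succeq T_1KT_1$ and $e^{-\lambda}u^\top u\ge(T'u)^\top T'u$. This gives
$$
P(a+\lambda)\succeq T''P(a)T''.
$$
The right side has the same eigenvalues as $P(a)^{1/2}(T'')^2P(a)^{1/2}$. Thus the ordered eigenvalues $\pi_j$ of $P$ satisfy $\pi_j(a+\lambda)\ge e^{\eta-\lambda}\pi_j(a)$.

Since $\partial_b\Phi(a,b)=\sum_j e^b\pi_j(a)/(1+e^b\pi_j(a))$, this inequality and convexity imply
$$
\eta\,\partial_b\Phi(a+\lambda,a+\lambda)\ \ge\ \eta\,\partial_b\Phi(a,a+\eta)\ \ge\ \Phi_2(a+\eta)-\Phi_0(a).
$$
Exchange the two blocks and add the resulting inequalities:
$$
\eta\,\Phi_0'(a+\lambda)+2\Phi_0(a)\ge\Phi_1(a+\eta)+\Phi_2(a+\eta).
$$
Multiply by $e^{-qa}$ and integrate over $\mathbb R$. For $t\ge0$ one has $\int\log(1+e^at)e^{-qa}\,da=c_qt^q$, with $0<c_q<\infty$. Integrating the first term by parts now gives (6). ∎

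**Theorem 2.** *Let $\Theta=[-1,1]^p$, let $M\ge1$ be an integer, and let $R>1$. Suppose that every $\varphi\in\mathcal F$ extends holomorphically, with $|\varphi|\le B$, to the open $R/M$-neighborhood of $\Theta$ in $\mathbb C^p$. If $0<\Upsilon\le B$ and $\varepsilon\ge40\Upsilon$, then*
$$
\operatorname{dep}\Theta\le\frac{15\,p\,\mu}{\log(\varepsilon/\Upsilon)}\,\log\left[M\left(1+\frac{3\mu}{\log R}\right)\right],\qquad \mu=\log\frac{3B}{\Upsilon}. \tag{7}
$$

No regularity in $\xi$ is needed here.

*Proof.* Partition $\Theta$ into $M^p$ cubes of half-side $1/M$. For $\theta$ in the cube with center $c$, put $w(\theta)=M(\theta-c)/R$. Define
$$
K(\theta,\theta')=\sum_{\alpha\in\mathbb Z_{\ge0}^p}w(\theta)^\alpha w(\theta')^\alpha
$$
for points in the same cube, and $K(\theta,\theta')=0$ otherwise. For a finite list $W$ of points, let $K_W$ be the corresponding matrix.

Each block of $K_W$ comes from the reproducing kernel of the Hardy space of a polydisc. Multiplication by a holomorphic $f$ with $|f|\le1$ is a contraction of that space, and the kernel functions are eigenvectors of its adjoint. If $f$ is also real on $W$, it follows that
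$$
K_W\succeq TK_WT,\qquad T=\operatorname{diag}(f|_W). \tag{8}
$$

Set $\lambda=2\mu$, $\eta=2\log(\varepsilon/\Upsilon)$ and $q=1/(3\lambda)$. It is shown by induction that a set of depth at least $\ell$ contains a list $W$ of $2^\ell$ points with
$$
\operatorname{tr}K_W^q\ge e^{0.3\,q\eta\ell}. \tag{9}
$$
For $\ell=0$ this holds because $K(\theta,\theta)\ge1$.

For the inductive step, concatenate lists $W_1,W_2$ from the two children. The function $f_i=(\varphi-y_i)/(3B)$ has modulus at most one on the complex neighborhood. Its modulus is at most $\Upsilon/(3B)$ on $W_i$ and at least $\varepsilon/(3B)$ on the other list. By (8), Lemma 3 applies. Since $e^{q\lambda}<1.4$, the lower bound on the trace is multiplied by at least
$$
\frac{e^{q\eta}}{1+0.7q\eta}\ge e^{0.3q\eta}.
$$
This proves (9).

On the other hand, $K_W$ is a sum of positive semidefinite matrices of rank at most one, indexed by the cube and by $\alpha$. Each has trace at most $2^\ell R^{-2|\alpha|}$. Rotfel'd's inequality [20] states that $\operatorname{tr}(A+A')^q\le\operatorname{tr}A^q+\operatorname{tr}(A')^q$ for $A,A'\succeq0$. Hence
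$$
\operatorname{tr}K_W^q\le\frac{2^{q\ell}M^p}{(1-R^{-2q})^{p}}\le2^{q\ell}M^p\left(1+\frac{3\mu}{\log R}\right)^p .
$$
Finally, $\eta\ge2\log40$ gives $0.3\eta-\log2\ge0.2\eta$. Comparison with (9) yields (7). ∎

**Corollary 1.** *Suppose that every $\varphi\in\mathcal F$ is a polynomial of total degree at most $D\ge1$, with $|\varphi|\le1$ on $\Theta=[-1,1]^p$. For all $\gamma\in(0,1)$ and $\Upsilon\in[0,1]$, the law of Lemma 1 with $\varepsilon=40\Upsilon^\gamma$ has at most*
$$
\frac{45\,p\log(20D^3)}{1-\gamma}
$$
*misses.*

*Proof.* If $\Upsilon>1/9$, then $\varepsilon>2$ and the depth is zero.

Let $0<\Upsilon\le1/9$, and take $M=2D^2$. The Bernstein–Walsh inequality for the cube [21] states that $|\varphi(z)|\le e^{Dt}$ when $|z_l-1|+|z_l+1|\le2\cosh t$ for all $l$. Since $1+1/M\le\cosh(1/D)$, one has $|\varphi|\le e$ within distance $1/M$ of $\Theta$. The maximum principle on complex lines then gives $|\varphi|\le eR^D$ within distance $R/M$.

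Choose $R=\Upsilon^{-1/D}$ and $B=e/\Upsilon$. Then
$$
\mu\le3\log(1/\Upsilon),\qquad \log(\varepsilon/\Upsilon)\ge(1-\gamma)\log(1/\Upsilon),
$$
and (7) gives the bound.

For $\Upsilon=0$, any finite depth is witnessed by finitely many positive gaps $|y_1-y_2|$. The same witnesses work for all sufficiently small $\Upsilon>0$, so the bound holds in this case too. ∎

### 3.3 Networks with unbounded weights

Call $\Delta$ a *network with $H\ge1$ units and degree $D\ge1$* if it is computed as
$$
\sigma_i=\varsigma_i\big(P_i(\theta,\sigma_1,\dots,\sigma_{i-1})\big),\qquad \Delta_l=Q_l(\theta,\sigma_1,\dots,\sigma_H).
$$
Each $\varsigma_i$ is $\tanh$ or $\exp$. The $P_i$ and $Q_l$ are polynomials of degree at most $D$ whose coefficients are arbitrary functions of $\xi$. A feedforward tanh network of any depth, with all weights unknown, has $D=2$.

Two published results are used.

- **Borel–Haefliger [22].** A nonempty closed real-analytic set $Z\subseteq\mathbb R^p$ of dimension $k$ has nonzero Borel–Moore homology $H_k^{BM}(Z;\mathbb Z_2)$.
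- **Khovanskii [23].** Let $\sigma_1,\dots,\sigma_r$ be analytic on $\mathbb R^p$. Suppose that each partial derivative of $\sigma_i$ is a polynomial of degree at most $\beta$ in $\theta,\sigma_1,\dots,\sigma_i$. Then $p$ polynomial equations of degree at most $\beta$ in $(\theta,\sigma)$ have at most $2^{r^2}(2p\beta)^{p+r}$ nondegenerate solutions $\theta$.

Khovanskii's bound was applied to the VC dimension of networks in [18]. The Mayer–Vietoris estimate below follows [24].

**Theorem 3.** *For such a network with $\Theta=\mathbb R^p$ and $\Upsilon=\varepsilon=0$, the law of Lemma 1 has $O(p^3H^2+p^2H\log D)$ misses. The implied constant is absolute.*

*Proof.* All homology has coefficients in $\mathbb Z_2$. For a nonempty closed analytic set $Z$ of dimension $k$, put $b(Z)=\dim H_k^{BM}(Z)\ge1$. Suppose that $\operatorname{dep}\Theta\ge\ell\ge1$.

First, $b(Z)$ is bounded when $Z$ is defined by at most $\ell$ equations $\varphi_j=y_j$. If $k=p$, then $Z=\mathbb R^p$ and $b(Z)=1$. Otherwise, the exact sequence of the pair and Poincaré duality give
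$$
b(Z)\le\dim H^{p-k-1}(\mathbb R^p\setminus Z).
$$
The complement is the union of the open sets $\{\varphi_j\ne y_j\}$. By the Mayer–Vietoris spectral sequence, the right side is at most the sum of the total Betti numbers of all intersections of at most $p$ of these sets. There are at most $\ell^p$ such intersections. Each has the form $\{P\ne0\}$, where $P$ is a product of at most $p$ factors $\varphi_j-y_j$.

On $\{P\ne0\}$, the function $\sum_l(\theta_l-a_l)^2+P^{-2}$ has compact sublevel sets. By Sard's theorem, it is a Morse function for almost every $a$. Its critical points are then nondegenerate solutions of
$$
P^3(\theta_l-a_l)-\partial_lP=0,\qquad l=1,\dots,p.
$$

These equations involve at most $pH$ unit outputs. By the chain rule, the derivatives of the $i$th unit of each copy of the network have degree at most $i(D+1)$. Khovanskii's bound therefore applies with $\beta=4pHD$. The Morse inequalities give
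$$
b(Z)\le\ell^p\,\mathsf B,\qquad \log_2\mathsf B=(pH)^2+2pH\log_2(8p^2HD). \tag{10}
$$

Next, let $Z',Z''$ be the two children of a set $Z$ of dimension $k$. They are disjoint and closed. Their complement in $Z$ has no Borel–Moore homology in degree $k+1$, so
$$
H_k^{BM}(Z')\oplus H_k^{BM}(Z'')\longrightarrow H_k^{BM}(Z)
$$
is injective. Thus some child either has smaller dimension, or has the same dimension and at most half the value of $b$.

Follow such children for $\ell$ steps. By (10), each of the $p+1$ dimensions occurs at most $1+\log_2(\ell^p\mathsf B)$ times. Hence
$$
\ell+1\le(p+1)(1+p\log_2\ell+\log_2\mathsf B),
$$
which gives $\ell=O(p\log\mathsf B+p^2\log(2p))$, as required. ∎

## 4 Robust Adaptive Safety

Consider the plant and the samples
$$
\dot x=F(x,u,\theta^*)+d(t),\qquad z_k=x(k\tau)+\nu_k, \tag{11}
$$
where $d$ is measurable, $\|d(t)\|\le\Upsilon\le1$ and $\|\nu_k\|\le\tau\Upsilon$. The input $u_k\in\mathcal U$ is held for one period. The safe set is $S=\{x:h(x)\ge0\}$.

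**Assumption 2.** The sets $\mathcal U$, $\Theta$ and $S$ are compact, $h$ is $C^2$, and $F$ is real analytic near $\mathbb R^n\times\mathcal U\times\Theta$. For every $\theta\in\Theta$ and every $x$ with $h(x)=0$, some $u\in\mathcal U$ satisfies $\nabla h(x)F(x,u,\theta)>0$.

The input in this assumption may depend on $\theta$. The control direction may therefore be unknown, and a worst-case robust CBF condition may be infeasible. By compactness, there are $\alpha,\rho>0$ such that
$$
\max_{u\in\mathcal U}\nabla h(x)F(x,u,\theta)\ge-\alpha h(x)+\rho\qquad\text{on }S\times\Theta. \tag{12}
$$

Let $S^+$ be the closed unit neighborhood of $S$, and set
$$
V=3+\max_{S^+\times\mathcal U\times\Theta}\|F\|,\qquad G=V\max_{S^+}\|\nabla h\|_1,\qquad \tau_0=\min\{1/V,1/\alpha\}.
$$
If $z_k\in S$ and $\tau\le\tau_0$, then $z_{k+1}$ and the true state throughout period $k$ lie within $V\tau$ of $z_k$.

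Let $\phi_\tau(z,u,\theta)$ be the undisturbed flow, and define
$$
\Delta((z,u,\tau),\theta)=\frac{\phi_\tau(z,u,\theta)-z}{\tau},\qquad y_k=\frac{z_{k+1}-z_k}{\tau}.
$$
This model extends analytically to $\tau=0$. It therefore satisfies Assumption 1 with $\Xi=S\times\mathcal U\times[0,\tau_0]$. By Gronwall's inequality, (1) holds with noise bound $c_0\Upsilon$ whenever $z_k\in S$, for a constant $c_0\ge1$.

Fix $\gamma\in(0,1)$ and take $L,C$ from Theorem 1. Run the refit law with noise bound $c_0\Upsilon$ and tolerance $\varepsilon=C(c_0\Upsilon)^\gamma$. If $z_k\in S$ and period $k$ is not a miss, Taylor's theorem gives
$$
h(z_{k+1})\ge h(z_k)+\tau\nabla h(z_k)F(z_k,u_k,\hat\theta_k)-c_1\tau(\varepsilon+\tau). \tag{13}
$$
The constants $c_0,c_1,G,L,C$ are independent of both $\tau$ and $\Upsilon$.

Let $j_k$ be the number of misses before period $k$. Define the margin $m_k=(L+1-j_k)G\tau$, which shrinks with each miss, and impose
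$$
\nabla h(z_k)F(z_k,u_k,\hat\theta_k)\ge-\alpha\big(h(z_k)-m_k\big)+c_1(\varepsilon+\tau). \tag{14}
$$
For a control-affine plant this constraint is affine in $u_k$, so it can be used in a quadratic program.

**Theorem 4.** *Suppose that Assumption 2 holds, that $0<\tau\le\tau_0$ and $c_0\Upsilon\le1$, and that*
$$
\alpha m_0+c_1(\varepsilon+\tau)\le\rho,\qquad h(z_0)\ge m_0=(L+1)G\tau .
$$
*Then (14) is feasible in $\mathcal U$ at every step, and every choice of feasible inputs keeps $x(t)\in S$ for all $t\ge0$. Moreover, in all but at most $L$ periods,*
$$
\hat\theta_{k+1}=\hat\theta_k,\qquad \|z_{k+1}-\phi_\tau(z_k,u_k,\hat\theta_k)\|\le\tau\varepsilon. \tag{15}
$$

*Proof.* Suppose that $h(z_i)\ge m_i\ge G\tau$ for all $i\le k$. Then these samples lie in $S$, and (12) shows that (14) is feasible at step $k$. Theorem 1 applies to the data through period $k$. It gives $j_{k+1}\le L$, and hence $m_{k+1}\ge G\tau$.

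If period $k$ is not a miss, then (13) and (14) give
$$
h(z_{k+1})-m_{k+1}\ge(1-\alpha\tau)\big(h(z_k)-m_k\big)\ge0 .
$$
If it is a miss, then $h(z_{k+1})\ge h(z_k)-G\tau\ge m_{k+1}$. This completes the induction.

Between samples, $h(x(t))\ge h(z_k)-G\tau\ge0$. Finally, (15) holds in every period that is not a miss. ∎

Every initial state with $h(x(0))>0$ meets the hypotheses once $\tau$ and $\Upsilon$ are small enough.

**Remark 2.** Property (15) transfers convergence guarantees from designs for known parameters. Suppose that a feedback $u_k=\kappa(z_k,\hat\theta_k,m_k)$ satisfies (14). Suppose also that, for each frozen parameter and margin, every finite sequence in $S$ obeying (15) lies in a target set from its $N$th step onward. The adaptive trajectory consists of at most $L+1$ such sequences. It therefore has at most $(L+1)N$ samples outside the target. No common Lyapunov function is needed.

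## 5 Case Studies

The following studies are exact constructions with scalar output.

### 5.1 Polynomial models

Let $\mathcal F$ consist of all polynomials of degree at most $D$ that are bounded by one on $[-1,1]^p$. Taking $\xi$ to be the coefficient vector shows that Assumption 1 holds.

**Proposition 1.** *Let $D\ge2$, $\gamma\in[1/2,1)$ and $C>0$, and set $\varepsilon=C\Upsilon^\gamma$. For all sufficiently small $\Upsilon>0$, every law has at least*
$$
\frac{p\log((D+1)/2)}{16(1-\gamma)}
$$
*misses on some data.*

*Proof.* Let $P_j(t)$ be $\int_0^tu^{j-1}(1-u)^{j-1}du$, normalized so that $P_j(1)=1$. It has degree $2j-1$. Moreover, $P_j$ vanishes to order $j$ at $0$, and $1-P_j$ vanishes to order $j$ at $1$.

Consider a box in $\Theta$ whose $l$th side is $[c,c+\Upsilon^s]$, where $1/(2D+2)\le s\le1/4$. Put $j=\lfloor1/(4s)\rfloor$ and
$$
\varphi(\theta)=3\varepsilon P_j\big((\theta_l-c)\Upsilon^{-s}\big).
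$$
Since $2j-1\le D$ and $(2j-1)s<\gamma$, this polynomial belongs to $\mathcal F$ for small $\Upsilon$.

Let $s'=s+2(1-\gamma)/j$. On the two end subintervals of length $\Upsilon^{s'}$, the polynomial differs from $0$ and from $3\varepsilon$, respectively, by $O(\Upsilon^{2-\gamma})$. This is at most $\Upsilon$ for small $\Upsilon$. Both children therefore contain a box of the same kind with exponent $s'$.

Because $j\ge1/(8s)$, one has $s'\le s\,e^{16(1-\gamma)}$. Starting from $s=1/(2D+2)$, the exponent needs at least $\log((D+1)/2)/(16(1-\gamma))$ steps to exceed $1/4$. Only finitely many pairs $(s,j)$ occur, so one threshold on $\Upsilon$ suffices. Treat the $p$ coordinates in turn and apply Lemma 1. ∎

Corollary 1 is thus optimal up to an absolute factor in this range. For $D=2$ the construction uses only affine functions, and the lower bound diverges as $\gamma\to1$. Hence no law achieves a fixed number of misses with tolerance $C\Upsilon$, even for parameter-affine models.

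**Remark 3.** A law that commits to $\hat\theta_k$ before seeing $\xi_k$ can be exponentially slower than the law of Lemma 1. Let $\Upsilon=\varepsilon=0$, and choose $Q=\binom{p+D}{p}$ unisolvent interpolation points in $\Theta$. Their Lagrange polynomials sum to one, so one of them is nonzero at $\hat\theta_k$. Present a scaled copy of it and return the value zero. This causes a miss and excludes at most one interpolation point. In this way $Q-1$ misses can be forced.

### 5.2 Smooth models and unbounded weights

Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/3]$ and equal to $1$ on $[2/3,\infty)$. For $c,r,\theta\in[0,1]$, consider
$$
\Delta((c,r),\theta)=e^{-1/r}\chi\big((\theta-c)/r\big),
$$
extended by zero at $r=0$. This model is $C^\infty$. It takes two different constant values on the outer thirds of any interval $[c,c+r]$, so its depth is infinite when $\Upsilon=\varepsilon=0$. Every finite depth persists for sufficiently small positive tolerances. Problem 1 therefore has no solution for this model.

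The same argument applies to $(\theta-c-r/3)_+-(\theta-c-2r/3)_+$, which is a network of two ReLU units.

Finally, consider $\tanh(\theta_1(\xi-\theta_2))$ with $\theta_1$ unbounded, $\Upsilon>0$ and $\varepsilon<1$. Place $\xi$ at the midpoint of the current interval for $\theta_2$. For sufficiently large $\theta_1$, the two outer thirds are consistent with the values $1$ and $-1$, respectively. The depth is again infinite. Thus compactness cannot be dropped from Theorem 1, and exact data cannot be dropped from Theorem 3.

## 6 Conclusion

Analytic uncertainty on compact sets was shown to be learnable in a fixed total time along arbitrary trajectories, with any noise exponent below one. Neither analyticity nor the restriction on the exponent can be removed in general. Optimal-order bounds were obtained for polynomial models and polynomial bounds for noise-free networks. For analytic plants satisfying a strict barrier condition at each parameter value, the result yields a safe controller whose margin is proportional to the sampling period.

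Two questions remain open. The first is whether the constants of Theorem 1 can be made explicit for networks with bounded weights. The second is to determine the models for which the optimal number of misses can be attained by efficient computation.
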